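# Tail Bounds for Mean-Square Lipschitz Gaussian Fields on Arbitrary Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Confidence envelopes for false discoveries in a random field require the tail area of the supremum over sets of arbitrary shape, in a form that increases with the set. We construct such a bound for every centered Gaussian field with unit variance that is Lipschitz in mean square. The bound is explicit. It holds at every positive level and on every bounded subset of $\mathbb R^d$, $d\ge2$, and it depends on the covariance only through the Lipschitz constant. It is built from an extension of the expected Euler characteristic formula from convex sets to all sets. In the plane it exceeds that extension by a factor of at most $1+8/u^4$ at level $u$. For stationary $C^2$ fields with correlation below one at nonzero lags, it is asymptotically exact, uniformly over the subsets of a bounded domain. The main step is a sharp comparison inequality, valid also for nonconstant variance, which we derive from a hyperbolic differential inequality. As a consequence, confidence supersets and false discovery envelopes have guaranteed coverage whatever the geometry of the null set.

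*Keywords:* Euler characteristic, excursion probability, false discovery proportion, Gaussian comparison inequality, random fields.

## 1. INTRODUCTION

In this paper, we bound the tail area of the supremum of a Gaussian field with no asymptotics and no assumption on the shape of the index set. The problem comes from Perone Pacifico, Genovese, Verdinelli and Wasserman (2003), cited below as PGVW.

Let $S\subset\mathbb R^d$ be bounded, with $d\ge 2$. We observe $Y=\mu+X$ on $S$, where $X$ is a centered Gaussian field, and we wish to locate the null set $S_0=\{s:\mu(s)=0\}$. For $A\subset S$ write

$$X(A)=\sup_{s\in A}X(s),\qquad p(u,A)=\mathbb P(X(A)\ge u).\tag{1}$$

PGVW test every hypothesis $A\subset S_0$ with the supremum statistic. This gives a confidence superset for $S_0$, and from it envelopes for the proportions of false area and of false clusters. The method needs a substitute for $p(u,A)$ that is valid at the unknown set $S_0$ and increasing in $A$.

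PGVW show that the expected Euler characteristic is not increasing: deleting a small square can raise it. They use instead the leading term of Piterbarg (1996), which is proportional to the volume of $A$. That term is increasing, but it is not an upper bound. It vanishes on curves and on finite grids, for example.

We supply a substitute with both properties. Our standing assumption is

$$\mathbb E\,(X(s)-X(t))^2\le\|s-t\|^2\quad\text{for all }s,t\in S.\tag{2}$$

Such a field has a continuous version, which we always use. We do not assume stationarity, nondegeneracy or second derivatives.

The result is simplest in the plane. Let $\rho_A(y)$ be the distance from $y$ to $A$, and let $\varphi$ be the standard normal density. If $X$ has unit variance and satisfies (2), then for every $A\subset S$ and every $u>0$,

$$p(u,A)\le\Big(1+\frac8{u^4}\Big)\,\frac1{2\pi}\int_{\rho_A<1}\frac{u}{(1-\rho_A(y)^2)^{3/2}}\;\varphi\Big(\frac{u}{\sqrt{1-\rho_A(y)^2}}\Big)\,dy.\tag{3}$$

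When $A$ is convex, the right side is $1+8/u^4$ times the expected Euler characteristic formula. The same expression covers lattices, perforated regions and fractals.

Our argument has four steps:

1. Replace the constant level $u$ by a paraboloid of curvature $c$, and integrate the crossing probability over the position of its vertex.
2. Show that (2) forces this integral to satisfy a hyperbolic differential inequality.
3. Construct a nonnegative solution of the adjoint equation. This compares $c=0$, where the integral is determined by the law of $X(A)$, with $c=\infty$, where it is determined by volumes of unions of balls (Theorem 1).
4. Convert the resulting weighted inequality into a bound at a single level (Theorem 2).

The bound extends a long line of one-dimensional results, including Rice (1945), Hunter (1976), Davies (1977) and Naiman (1986). In higher dimensions, Taylor, Takemura and Adler (2005) proved that the Euler approximation is exponentially accurate on locally convex sets; see also Adler and Taylor (2007). Azaïs and Wschebor (2013) and Azaïs and Pham (2016) found asymptotic formulas on fractal sets and on certain nonconvex sets. The link between tail areas and volumes of parallel sets of such domains is theirs.

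Bounds at finite levels with the correct leading constant were obtained from Rice formulas by Mercadier (2006), Azaïs and Wschebor (2008) and Azaïs and Pham (2014). These involve second derivatives of the field and boundary terms of the set, and the boundary terms are not monotone. Taylor, Worsley and Gosselin (2007) treat lattices by counting discrete local maxima.

Closest in method are Slepian (1962) and the work of Vitale (1996) and Mourtada (2023) on the Wills functional. Mourtada shows that this functional, an exponential moment of a penalized supremum, decreases under contractions. Passing from it to a tail area by Markov's inequality loses a factor of order $u$. The loss in Theorem 2 tends to one.

## 2. EXTENDING THE EULER FORMULA TO ALL SETS

In this section, we define the set function that appears in all of our results. Sets are bounded and nonempty unless stated otherwise.

Let $\lambda$ be Lebesgue measure, $\nu=d/2$, and $A^r=\{y:\rho_A(y)\le r\}$. Let $\Psi$ be the standard normal tail function. Write $h_j=(-d/dx)^j\varphi=H_j\varphi$, where $H_j$ is the Hermite polynomial, and put $h_{-1}=\Psi$. Let $\zeta_j$ be the largest zero of $H_j$.

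With $\sigma^2(s)=\operatorname{Var}X(s)$, define

$$v_A(y)=\sup_{s\in A}\big(\sigma^2(s)-\|y-s\|^2\big),\qquad y\in\mathbb R^d.\tag{4}$$

For unit variance, $v_A=1-\rho_A^2$. For $u>0$, let $f(u,v)=v^{-\nu}h_{d-1}(u/\sqrt v)$ when $v>0$ and $f(u,v)=0$ otherwise. Define

$$F(u,A)=(2\pi)^{-\nu}\int_{\mathbb R^d}f(u,v_A(y))\,dy.\tag{5}$$

**Lemma 1** *Suppose that $\sigma\equiv1$.*

*(a) If $A$ is compact and convex, with intrinsic volumes $V_0(A),\dots,V_d(A)$, then*

$$F(u,A)=\sum_{j=0}^dV_j(A)\,(2\pi)^{-j/2}h_{j-1}(u).\tag{6}$$

*In particular, $F(u,\{s\})=\Psi(u)$.*

*(b) For every $A$,*

$$F(u,A)=\tfrac12(2\pi)^{-\nu}\int_0^1\lambda\big(A^{\sqrt{1-v}}\big)\,v^{-\nu-1}h_{d+1}(u/\sqrt v)\,dv.\tag{7}$$

*Hence $F(u,A)$ is increasing in $A$ whenever $u\ge\zeta_{d+1}$.*

All proofs are in Section 7.

The right side of (6) is the expected Euler characteristic formula. The condition in (b) is $u\ge\sqrt3$ for $d=2$, and it holds for $u\ge2.34$ when $d=3$.

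**Remark 1** The Euler characteristic extends (6) beyond convex sets by additivity, and this is what destroys monotonicity. Remove $N$ discs of radius $\epsilon$ from the interior of a square and let $\epsilon\to0$. The Euler formula drops by $N\Psi(u)$, so it is negative for large $N$. In contrast, $F$ tends to its value on the whole square. ■

## 3. THE COMPARISON INEQUALITY

In this section the variance need not be constant. Fix $u>0$ and $0\le\beta\le\nu+1$. Define a function $b$ and a measure $\omega$ on $[u,\infty)$ by

$$b(\ell)=\Big(1+\frac{u\ell}\beta\Big)^{\beta}e^{-u\ell},\qquad\int e^{-\ell x}\,\omega(dx)=\ell^{-d}\,b(\ell),\quad\ell>0.\tag{8}$$

For $\beta=0$ we read $b(\ell)=e^{-u\ell}$, so that $\omega(dx)=(x-u)^{d-1}dx/(d-1)!$.

For $\beta>0$, put $\gamma=\beta/u$. Then $\ell^{-d}b(\ell)=\gamma^{-\beta}\ell^{-(d-\beta)}(1+\gamma/\ell)^\beta e^{-u\ell}$. Since $\beta\le d$ and $\log(1+\gamma/\ell)$ is completely monotone, $\omega$ exists and is positive by Bernstein's theorem (Feller 1971, XIII.4).

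**Theorem 1** *Let $X$ be a centered Gaussian field satisfying (2). For every $A\subset S$, $u>0$ and $0\le\beta\le\nu+1$,*

$$\int p(x,A)\,\omega(dx)\le\int F(x,A)\,\omega(dx).\tag{9}$$

*In particular, for $\beta=0$,*

$$\mathbb E\,(X(A)-u)_+^d\le\frac{d!}{(2\pi)^{\nu}}\int_{v_A>0}\Psi\Big(\frac u{\sqrt{v_A(y)}}\Big)\,dy.\tag{10}$$

*For every $A$, equality holds for the linear fields $X(s)=\langle\xi,s-s_0\rangle$, where $\xi\sim N(0,I_d)$ and $s_0\in\mathbb R^d$.*

**Remark 2** Condition (2) says that the covariance is at least

$$K(s,t)=\tfrac12\big(\sigma^2(s)+\sigma^2(t)-\|s-t\|^2\big).$$

If $K$ were a covariance, Slepian's inequality would identify the least favorable field. In general it is not; for unit variance it can fall below $-1$. In Theorem 1, $F$ takes the place of the tail function of this nonexistent field. ■

**Remark 3** As $u\downarrow0$, (10) bounds $\mathbb E\,X(A)_+^d$ by a constant times the volume of the union of the balls with centers $s\in A$ and radii $\sigma(s)$. Take $X(s)=\langle\xi,Ts\rangle$ for a contraction $T:A\to\mathbb R^d$, and use the case of equality on $TA$. This gives the Kneser–Poulsen inequality for unions of balls (see Bezdek and Connelly 2002) in every dimension, in the special case where the contracted spheres share a point. ■

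The proof of Theorem 1 has two ingredients.

### 3.1 A differential inequality.

Let $A=\{s_1,\dots,s_N\}$ and suppose that the variables $X_i=X(s_i)$ have a nonsingular covariance matrix. For $q\in\mathbb R^N$, let $\Pi(q)=\mathbb P(X_i\ge q_i\text{ for some }i)$. For $c>0$ and $n\in\mathbb R$, define

$$e_i(y)=\frac{\|y-s_i\|^2-\sigma^2(s_i)}2,\qquad Q(c,n)=\Big(\frac c{2\pi}\Big)^{\nu}\int\Pi\big((n+c\,e_i(y))_{i\le N}\big)\,dy.\tag{11}$$

**Lemma 2** *The function $Q$ is smooth. For each $\tau>0$, $Q$ and each of its derivatives are $O(e^{-\tau n})$ on the whole line, locally uniformly in $c$. Under (2),*

$$\mathcal LQ:=-2Q_{nc}+nQ_n+cQ_c-\nu Q\ \ge\ 0.\tag{12}$$

### 3.2 A nonnegative adjoint solution.

The operator $\mathcal L$ is hyperbolic, so (12) does not come with a maximum principle. The weights (8) are chosen so that the corresponding solution of the adjoint equation is nonnegative.

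**Lemma 3** *For each $c\ge0$ there is a positive measure $R_c$ on $[0,\infty)$ such that, for $\operatorname{Re}z>0$,*

$$\int e^{-zn}R_c(dn)=G(c,z):=(z+c)^{-\nu-1}\,b\big(\sqrt z\sqrt{z+c}\big).\tag{13}$$

*Moreover, $R_c\to R_0$ vaguely as $c\downarrow0$.*

**Lemma 4** *There is a random variable $V>0$ with $\mathbb Ee^{-\ell^2V/2}=b(\ell)$. For $c>0$, $c^{\nu+1}R_c$ is a probability measure. Under it, $2n/c$ converges in law to $V$ as $c\to\infty$. Also,*

$$k(v):=\int f(x,v)\,\omega(dx)=\tfrac12\,\mathbb P(V\le v),\tag{14}$$

*and $k$ is continuous.*

Thus the right side of (9) equals $(2\pi)^{-\nu}\int k(v_A(y))\,dy$, with $k$ nondecreasing. Note that $V/u^2$ has a law that does not depend on $u$.

## 4. BOUNDING THE TAIL AREA

From now on $X$ has unit variance and $\beta=\nu+1$. To pass from (9) to a single level we use the following fact, due to Ylvisaker (1968).

**Lemma 5** *The ratio $p(x,A)/\Psi(x)$ is continuous and nondecreasing in $x$.*

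Let $R=\sqrt{1-V}$, and interpret $A^R$ as empty when $V>1$. Define

$$B(u,A)=\Psi(u)\,\frac{\int F(x,A)\,\omega(dx)}{\int\Psi(x)\,\omega(dx)}=\Psi(u)\,\frac{\mathbb E\,\lambda(A^R)}{\mathbb E\,\lambda(\{0\}^R)}.\tag{15}$$

The second equality follows from (14) and Lemma 1(a). Put $B(u,\emptyset)=0$. For $u>\zeta_{d-1}$, define also

$$\theta_d(u)=\frac{\Psi(u)\int h_{d-1}\,d\omega}{h_{d-1}(u)\int\Psi\,d\omega}.\tag{16}$$

**Theorem 2** *Let $X$ be a centered Gaussian field with unit variance satisfying (2), and let $A\subset S$.*

*(a) For every $u>0$, $\;p(u,A)\le B(u,A)$.*

*(b) The bound $B$ is continuous in $u$. For every $u>0$ it is increasing and submodular in $A$, and it equals $\Psi(u)$ on single points.*

*(c) For $u>\zeta_{d-1}$, $\;B(u,A)\le\theta_d(u)F(u,A)$.*

*(d) For every $u>0$, $\;\theta_2(u)\le1+8/u^4$. For general $d$, put $a=1/u+H_{d-1}'(u)/H_{d-1}(u)$. If $u>\zeta_{d-1}$ and $a<u$, then*

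$$\theta_d(u)\le\Big(1-\frac au\Big)^{-d}\Big(1-\frac a{u+\beta/u}\Big)^{\beta}=1+\frac{d(d-2)}{2u^2}+O(u^{-4}).\tag{17}$$

Since $\zeta_1=0$, this proves (3). By (b), the bound never exceeds the Bonferroni bound on a finite set.

**Remark 4** PGVW point out a second defect of their approximation and of the Euler formula: both are additive in $A$, whereas $p(u,\cdot)$ is not. By (15), $B(u,\cdot)$ is a weighted measure of the balls that meet $A$. Like $p(u,\cdot)$, it is therefore a hitting functional. ■

The next result shows that the bound loses nothing to first order, on any set.

**Theorem 3** *Let $X$ be a stationary centered Gaussian field on $\mathbb R^d$ with unit variance, $C^2$ paths and $\operatorname{Var}\nabla X=I_d$. Suppose its correlation satisfies $r(h)<1$ for $h\ne0$. Then (2) holds. There are constants $C$ and $u_0$, depending only on $r$ and the diameter of $S$, such that for all $A\subset S$ and $u\ge u_0$,*

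$$(1-C/u)\,B(u,A)\le p(u,A)\le B(u,A).$$

## 5. CONFIDENCE SUPERSETS AND ENVELOPES

We return to $Y=\mu+X$, with $S$ and $\mu$ Borel. For $0<\alpha<1/2$, let

$$u_\alpha(A)=\inf\{u>0:B(u,A)\le\alpha\}.$$

By Theorem 2, this critical value is finite, increasing in $A$, and at least $\Psi^{-1}(\alpha)$. The procedure is as follows.

1. Set $U_0=S$.
2. Given $U_j$, set $U_{j+1}=\{s\in U_j:Y(s)\le u_\alpha(U_j)\}$, with $U_{j+1}=\emptyset$ if $U_j=\emptyset$.
3. Set $U=\bigcap_jU_j$.

This is the step-down scheme of PGVW with new critical values. The role of monotone critical values in such schemes is explained by Romano and Wolf (2005).

**Theorem 4** *Let $X$ be a centered Gaussian field with unit variance satisfying (2). For every Borel $\mu$, $\;\mathbb P(U\supset S_0)\ge1-\alpha$. On this event, for all $t$ such that $\lambda\{Y\ge t\}>0$,*

$$\Gamma(t):=\frac{\lambda(S_0\cap\{Y\ge t\})}{\lambda\{Y\ge t\}}\le\bar\Gamma(t):=\frac{\lambda(U\cap\{Y\ge t\})}{\lambda\{Y\ge t\}}.\tag{18}$$

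*Under the assumptions of Theorem 3, $\mathbb P(X(A)>u_\alpha(A))/\alpha\to1$ as $\alpha\to0$, uniformly over nonempty $A\subset S$.*

Each $U_j$ contains $U$, so the iteration can be stopped at any time. The false cluster envelope of PGVW uses only the inclusion $U\supset S_0$, so it has the same guaranteed coverage.

**Remark 5** If $\mathbb E(X(s)-X(t))^2\le(s-t)^T\Lambda(s-t)$ with $\Lambda$ positive definite, apply the results to $\Lambda^{1/2}S$. This condition holds on a convex domain whenever $X$ is continuously differentiable in mean square and $\operatorname{Var}\nabla X(s)\preceq\Lambda$ throughout. An upper bound on the roughness is therefore all that must be known about the correlation. ■

## 6. EXAMPLES

In the plane, $\omega(dx)=\frac{u^2}4\delta_u(dx)+x\,dx$ on $[u,\infty)$. Hence

$$k(v)=\Psi(\tau)+\Big(\tau+\frac{\tau^3}4\Big)\varphi(\tau),\qquad\tau=u/\sqrt v.\tag{19}$$

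Evaluating $B(u,A)$ requires only the distance transform of $A$ and one integral.

The simulations of PGVW use the correlation $\exp(-100\|s-t\|^2)$ on the unit square. After rescaling, this is a square of side $\sqrt{200}$. The Euler formula equals $0.05$ at a level between $3.72$ and $3.73$. The right side of (3) is below $0.05$ at $u=3.74$. Thus $3.74$ is a valid critical value for every unit-variance Gaussian field on the square with $\mathbb E(X(s)-X(t))^2\le200\|s-t\|^2$.

In three dimensions, (17) gives $\theta_3(5)<1.11$. The set $A$ may be a voxel grid of any spacing, with no need to treat it as a continuum.

Chi-square fields are also covered. Let $X_1,\dots,X_m$ be independent copies of $X$. The supremum of $(\sum_iX_i(s)^2)^{1/2}$ over $A$ is the supremum of $\sum_iw_iX_i(s)$ over $(s,w)\in A\times\mathbb S^{m-1}$. The latter field has unit variance. Its mean-square increment is $\|w-w'\|^2+\langle w,w'\rangle\,\mathbb E(X(s)-X(t))^2$, so it satisfies (2) in $\mathbb R^{d+m}$.

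## 7. PROOFS

We use the following identity for $j\ge0$ and $x,\ell>0$:

$$\int_0^\infty e^{-\ell^2v/2}\,v^{-j/2}h_{j-1}(x/\sqrt v)\,dv=\ell^{\,j-2}e^{-\ell x}.\tag{20}$$

For $j=1$ this is the resolvent density of Brownian motion. The other cases follow by differentiating or integrating in $x$. We also use the bound $|f(x,v)|\le Cx^{-d}e^{-x^2/(4v)}$ for $v>0$.

**Lemma 1** *(The function $F$ extends the Euler formula and is monotone.)*

PROOF. (a) Steiner's formula gives

$$\int f(u,1-\rho_A(y)^2)\,dy=\sum_{j=0}^dV_j(A)\int_{\mathbb R^{d-j}}f(u,1-\|x\|^2)\,dx.$$

Consider $\int_{\mathbb R^{d-j}}f(u,v-\|x\|^2)\,dx$ as a function of $v$. By (20), its integral against $e^{-\ell^2v/2}\,dv$ is $(2\pi)^{(d-j)/2}\ell^{\,j-2}e^{-\ell u}$. By (20) and uniqueness of Laplace transforms, the function is $(2\pi)^{(d-j)/2}v^{-j/2}h_{j-1}(u/\sqrt v)$. Set $v=1$.

(b) The function $f$ is a derivative of the heat kernel. Hence $\partial_vf=\frac12\partial_u^2f=\frac12v^{-\nu-1}h_{d+1}(u/\sqrt v)$. Write $f(u,v_A(y))$ as the integral of this derivative from $0$ and apply Fubini's theorem. □

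**Lemma 2** *(The function $Q$ satisfies $\mathcal LQ\ge0$.)*

PROOF. Let $(r_{ij})$ be the covariance matrix. Subscripts on $\Pi$ denote partial derivatives.

Since the matrix is nonsingular, any derivative of $\Pi$ that involves $q_i$ is bounded by $Ce^{-\delta q_i^2}$ for some $\delta>0$. Also $\Pi(q)\le\sum_i\mathbb P(X_i\ge q_i)$. So for each $\tau>0$, $\Pi$ and each of its derivatives are bounded by a multiple of $\sum_ie^{-\tau q_i}$.

Put $q_i=n+ce_i(y)$ and $P(c,n,y)=\Pi(q)$. Locally uniformly in $c$, each derivative of $P$ is bounded by $e^{-\tau n}$ times a function with Gaussian decay in $y$. This proves the first assertions. It also shows that $\int\Delta_yP\,dy=0$.

The function $\Pi(q/\sqrt t)$ is the crossing probability of $\sqrt t\,X$, so it solves the heat equation $\partial_t=\frac12\sum r_{ij}\partial_i\partial_j$. At $t=1$ this gives

$$\sum_{i,j}r_{ij}\Pi_{ij}+\sum_iq_i\Pi_i=0.$$

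Let $K_{ij}=K(s_i,s_j)$, as in Remark 2. Then $K_{ii}=r_{ii}$, and $K_{ij}\le r_{ij}$ by (2). Since $1-\Pi$ is a distribution function, $\Pi_{ij}\le0$ for $i\ne j$. Therefore

$$\sum_{i,j}K_{ij}\Pi_{ij}+\sum_iq_i\Pi_i\ge0.\tag{21}$$

We now express (21) in terms of $P$. We have

$$P_n=\sum_i\Pi_i,\qquad P_c=\sum_ie_i\Pi_i,\qquad2P_{nc}=\sum_{i,j}(e_i+e_j)\Pi_{ij}.$$

Since $\langle y-s_i,y-s_j\rangle=e_i+e_j+K_{ij}$,

$$\Delta_yP=c^2\Big(2P_{nc}+\sum_{i,j}K_{ij}\Pi_{ij}\Big)+cd\,P_n.$$

So (21) becomes

$$c^{-2}\Delta_yP-2P_{nc}-\frac dc\,P_n+nP_n+cP_c\ge0.$$

Integrate over $y$ and multiply by $(c/2\pi)^\nu$. Since $d=2\nu$, the result is (12). □

**Lemma 3** *(The function $G(c,\cdot)$ is the Laplace transform of a positive measure.)*

PROOF. Let $c>0$. By Bernstein's theorem and analytic continuation, it suffices to show that $G(c,\cdot)$ is completely monotone on $(0,\infty)$. We use the fact that $e^{-\phi}$ is completely monotone whenever $\phi'$ is (Feller 1971, XIII.4).

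Put $a=c/2$, $w=z+a$ and $\ell=\sqrt{z(z+c)}=\sqrt{w^2-a^2}$. Suppose that $\beta>0$ and let $\gamma=\beta/u$. Then

$$G=(z+c)^{-(\nu+1-\beta)}\,g^\beta,\qquad g=\frac{(1+\ell/\gamma)\,e^{-\ell/\gamma}}{w+a}.$$

The first factor is completely monotone because $\beta\le\nu+1$. For the second, $\ell\ell'=w$ gives

$$-(\log g)'=\frac1{w+a}+\frac{\Theta(w)}\gamma,\qquad\Theta(w)=\frac w{\gamma+\ell}.$$

Continue $\ell=w\sqrt{1-a^2/w^2}$ to $\mathbb C\setminus[-a,a]$. Its boundary values on the slit are $\ell(x\pm i0)=\pm i\sqrt{a^2-x^2}$. Hence $\Theta$ is bounded near the slit, and it tends to $1$ at infinity. Its only pole is where $\ell=-\gamma$, namely at $w=-w_0$ with $w_0=\sqrt{a^2+\gamma^2}$. The residue there is $w/\ell'=\ell=-\gamma$. Cauchy's formula gives

$$\Theta(w)=1-\frac\gamma{w+w_0}+\int_{-a}^a\frac{m(x)}{w-x}\,dx,\qquad m(x)=\frac{x\sqrt{a^2-x^2}}{\pi(\gamma^2+a^2-x^2)}.$$

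Since $m$ is odd,

$$-(\log g)'=\frac1\gamma+\Big[\frac1{w+a}-\frac1{w+w_0}\Big]+\frac1\gamma\int_0^am(x)\Big[\frac1{w-x}-\frac1{w+x}\Big]dx.$$

Here $m\ge0$ on $[0,a]$. Each bracket has the form

$$\frac1{z+a_1}-\frac1{z+a_2}=\int_0^\infty e^{-zt}(e^{-a_1t}-e^{-a_2t})\,dt,\qquad0\le a_1\le a_2,$$

and so is completely monotone in $z$. Hence $g^\beta$ and $G$ are completely monotone.

The cases $\beta=0$ and $c=0$ are pointwise limits. Vague convergence follows from the extended continuity theorem (Feller 1971, XIII.1). □

**Lemma 4** *(The limit $c\to\infty$ and the kernel $k$.)*

PROOF. The total mass of $R_c$ is $G(c,0+)=c^{-\nu-1}$. Under $c^{\nu+1}R_c$, the mean of $\exp\{-(\ell^2/2)(2n/c)\}$ is

$$c^{\nu+1}G(c,\ell^2/c)=(1+\ell^2/c^2)^{-\nu-1}\,b\big(\ell\sqrt{1+\ell^2/c^2}\big).$$

This tends to $b(\ell)$. Since $b(0+)=1$ and $b(\infty)=0$, the continuity theorem gives a limit variable $V$ with $0<V<\infty$.

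The bound on $f$ shows that $k$ is continuous, and it justifies Fubini's theorem in the next display. By (20) and (8),

$$\int_0^\infty e^{-\ell^2v/2}k(v)\,dv=\ell^{\,d-2}\int e^{-\ell x}\omega(dx)=\frac{b(\ell)}{\ell^2}=\int_0^\infty e^{-\ell^2v/2}\,\tfrac12\mathbb P(V\le v)\,dv.$$

Uniqueness of Laplace transforms gives (14). □

**Theorem 1** *(The comparison inequality.)*

PROOF. In Steps 1 to 3, $A$ is finite and the covariance is nonsingular. Define

$$J(c)=\int\big(cQ(c,n)-2Q_n(c,n)\big)\,R_c(dn).$$

Both $Q$ and $-Q_n$ are nonnegative.

*Step 1: $J$ is nondecreasing.* Let $\hat\psi(z)=\int e^{zn}\psi(n)\,dn$, and let $[\![\,\cdot\,]\!]$ denote $(2\pi i)^{-1}$ times the integral along $\operatorname{Re}z=1$. If $e^n\psi(n)$ is a Schwartz function, Fourier inversion and (13) give $\int\psi\,dR_c=[\![G\hat\psi]\!]$.

By Lemma 2 with $\tau=1/2$ and $\tau=2$, this applies to $Q$, to its derivatives and to $\mathcal LQ$. Their transforms decay faster than any power along the line, locally uniformly in $c$. The functions $G$, $G_c$ and $G_z$ grow at most polynomially there, because $\sqrt z\sqrt{z+c}$ has positive real part and modulus at least one. So we may differentiate under the integral and integrate by parts.

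We have

$$J(c)=[\![(c+2z)G\hat Q]\!],\qquad\widehat{\mathcal LQ}=(c+2z)\hat Q_c-z\hat Q_z-(\nu+1)\hat Q.$$

Integrating by parts in $z$,

$$\int\mathcal LQ\,dR_c=[\![(c+2z)G\hat Q_c+(zG_z-\nu G)\hat Q]\!].\tag{22}$$

The vector field $D=(c+2z)\partial_c-z\partial_z$ satisfies $D[z(z+c)]=0$ and $D[z+c]=z+c$. Hence $DG=-(\nu+1)G$, which is the same as $\partial_c[(c+2z)G]=zG_z-\nu G$. The right side of (22) is therefore $J'(c)$. The left side is nonnegative by Lemmas 2 and 3.

*Step 2: the limit $c\downarrow0$.* Substitute $y=x/\sqrt c$ in (11). Then

$$-Q_n(c,n)=-(2\pi)^{-\nu}\int\sum_i\Pi_i(q)\,dx,\qquad q_i=n+\tfrac12\|x-\sqrt c\,s_i\|^2-\tfrac12c\,\sigma^2(s_i).$$

Let $g_A(t)=-\sum_i\Pi_i(t,\dots,t)$, which is the density of $X(A)$. By dominated convergence, locally uniformly in $n$,

$$-Q_n(c,n)\to\int g_A(n+t)\,\chi(dt),$$

where $\chi$ is the image of $(2\pi)^{-\nu}dx$ under $x\mapsto\|x\|^2/2$. The integrands are nonnegative and $R_c\to R_0$ vaguely, so

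$$\liminf_{c\downarrow0}J(c)\ge2\int g_A\,d(R_0*\chi).$$

The Laplace transform of $\chi$ is $z^{-\nu}$, so that of $R_0*\chi$ is $z^{-1}z^{-d}b(z)$. Thus $R_0*\chi$ has density $t\mapsto\omega([0,t])$. Hence

$$\liminf_{c\downarrow0}J(c)\ge2\int p(x,A)\,\omega(dx).\tag{23}$$

*Step 3: the limit $c\to\infty$.* We have $-\Pi_i(q)\le\varphi(q_i/\sigma(s_i))/\sigma(s_i)$. For $n\ge0$ and $c\ge1$, we have $q_i\ge e_i(y)$ wherever $e_i(y)\ge0$. Hence $-Q_n\le Cc^\nu$ for such $n$ and $c$. Since $R_c$ has mass $c^{-\nu-1}$, the term $-2Q_n$ contributes $O(1/c)$ to $J(c)$.

Let $V_c$ be independent of $X$, with the law of $2n/c$ from Lemma 4. Since $2e_i\ge-v_A$,

$$\int cQ\,dR_c\le(2\pi)^{-\nu}\int\mathbb P\Big(V_c-\frac{2X(A)}c\le v_A(y)\Big)\,dy.$$

By Lemma 4, the integrand tends to $2k(v_A(y))$. For $c\ge1$ and $v_A(y)<0$, it is at most $\mathbb P(2X(A)\ge|v_A(y)|)$, which is integrable in $y$. Therefore

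$$\limsup_{c\to\infty}J(c)\le2(2\pi)^{-\nu}\int k(v_A(y))\,dy=2\int F(x,A)\,\omega(dx).\tag{24}$$

Step 1, (23) and (24) give (9).

*Step 4: general fields and sets.* For finite $A$, replace $X$ by $\sqrt{1-\epsilon}\,X+\sqrt\epsilon\,X'$. Here $X'$ is independent of $X$ with covariance $\exp(-\|s-t\|^2/2)$. The new field is nonsingular and satisfies (2). Let $\epsilon\to0$, using Fatou's lemma on the left and the continuity of $k$ on the right. This gives

$$\int\mathbb P(X(A)>x)\,\omega(dx)\le(2\pi)^{-\nu}\int k(v_A(y))\,dy.\tag{25}$$

For general $A$, apply (25) to finite sets increasing to a dense subset of $A$. Since $k$ is nondecreasing, (25) holds for $A$.

It remains to replace $>$ by $\ge$. By (8), $\omega$ is $u^d$ times the image under $x\mapsto ux$ of the measure $\omega_1$ that corresponds to $u=1$. So the left side of (25) is $u^d\int\mathbb P(X(A)>ux)\,\omega_1(dx)$. The right side is continuous in $u$. Apply (25) at $u'<u$ and let $u'\uparrow u$ to obtain (9).

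For $\beta=0$, repeated integration gives $k(v)=\Psi(u/\sqrt v)$, which yields (10).

*Step 5: equality.* Take $s_0=0$. For a unit vector $w$, put $\eta=\sup_{s\in A}\langle w,s\rangle$. Then $v_A(tw)=2t\eta-t^2$ for $t>0$, and $X(A)=t\eta$ when $\xi=tw$. Directions with $\eta\le0$ contribute to neither side of (10). In polar coordinates, equality in (10) follows from

$$\frac1{d!}\int_0^\infty(t\eta-u)_+^d\,t^{d-1}e^{-t^2/2}\,dt=\int_0^{2\eta}\Psi\Big(\frac u{\sqrt{2t\eta-t^2}}\Big)\,t^{d-1}\,dt,\qquad\eta>0.$$

To verify this, integrate both sides against $u^{\tau-1}du$, for $\tau>0$. By the beta integral and the duplication formula, both give

$$\eta^{d+\tau}\,2^{\,d+\tau/2-1}\,\frac{\Gamma(\tau)\,\Gamma(d+\tau/2)}{\Gamma(d+\tau+1)},$$

where $\Gamma$ here is the gamma function. Uniqueness of Mellin transforms proves the identity.

So (10) is an equality for all $u>0$. Differentiating $d$ times gives $p(u,A)=F(u,A)$ for almost every $u>0$. Since $p$ is monotone and $F$ is continuous, this holds for every $u>0$. Hence (9) is an equality for every $\beta$. □

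**Lemma 5** *(The ratio $p(x,A)/\Psi(x)$ is continuous and nondecreasing.)*

PROOF. Let $A$ be finite, and delete repeated variables so that ties have probability zero. Splitting according to the location of the maximum, $X(A)$ has density $\varphi(x)\kappa(x)$, where

$$\kappa(x)=\sum_i\mathbb P\big(X_j-r_{ij}X_i\le(1-r_{ij})x\ \text{ for all }j\big).\tag{26}$$

This function is nondecreasing. Hence so is $p(x,A)/\Psi(x)=\mathbb E[\kappa(Z)\mid Z\ge x]$, where $Z$ is standard normal.

For general $A$, take limits along finite subsets. This shows that $\mathbb P(X(A)>x)/\Psi(x)$ is nondecreasing. The numerator therefore has no downward jumps, so it is continuous and equals $p(x,A)$. □

**Theorem 2** *(The tail bound.)*

PROOF. (a) The measure $\omega$ is carried by $[u,\infty)$. By Lemma 5 and Theorem 1,

$$\frac{p(u,A)}{\Psi(u)}\int\Psi\,d\omega\le\int p(x,A)\,\omega(dx)\le\int F(x,A)\,\omega(dx).$$

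(b) We have $(A\cup A')^r=A^r\cup A'^r$ and $(A\cap A')^r\subset A^r\cap A'^r$. So $A\mapsto\lambda(A^r)$ is increasing and submodular, and the same holds for (15). Continuity in $u$ holds because $V/u^2$ has a fixed continuous law.

(c) Let $x_1,\dots,x_{d-1}$ be the zeros of $H_{d-1}$. They are symmetric about zero. So for $x>\zeta_{d-1}$,

$$-x\,\frac{h_{d-1}'(x)}{h_{d-1}(x)}=x^2-\sum_i\frac{x^2}{x^2-x_i^2},$$

which is increasing in $x$. Hence, for $0<v\le1$, the positive ratio $h_{d-1}(x/\sqrt v)/h_{d-1}(x)$ is nonincreasing in $x$. By (5),

$$F(x,A)\le F(u,A)\,\frac{h_{d-1}(x)}{h_{d-1}(u)},\qquad x\ge u.$$

Insert this in (15).

(d) Let $d=2$. By (19), $\int h_1\,d\omega=k(1)=\Psi+(u+u^3/4)\varphi$. Direct integration gives $\int\Psi\,d\omega=(u\varphi+\Psi)/2-u^2\Psi/4$. Here $\varphi$ and $\Psi$ are evaluated at $u$. With $\epsilon=u^{-2}$ and $M=u\Psi/\varphi$,

$$\theta_2(u)-1=\frac{2\{M(1+\epsilon)-1\}+4M^2\epsilon^2}{2-M+2M\epsilon}.$$

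The continued fraction for Mills' ratio gives $M\le(1+2\epsilon)/(1+3\epsilon)\le1$. So the denominator is at least one, and $M(1+\epsilon)-1\le2\epsilon^2$. Hence $\theta_2(u)-1\le8\epsilon^2$.

Now let $d$ be general. Recall that $x<\varphi(x)/\Psi(x)<x+1/x$ for $x>0$. For $x\ge u$, the logarithmic derivative of $h_{d-1}/\Psi$ is therefore at most $1/x+\sum_i(x-x_i)^{-1}\le a$. Thus

$$\theta_d(u)\le\frac{\int e^{a(x-u)}\Psi(x)\,\omega(dx)}{\int\Psi(x)\,\omega(dx)}\le\frac{\int e^{a(x-u)}e^{-ux}\,\omega(dx)}{\int e^{-ux}\,\omega(dx)}.$$

The second step is Chebyshev's association inequality for the measure $e^{-ux}\omega(dx)$. It applies because $e^{ax}$ increases and $e^{ux}\Psi(x)$ decreases on $[u,\infty)$. Evaluating the last ratio by (8) gives the bound in (17). The expansion follows from $a=d/u+O(u^{-3})$. □

**Theorem 3** *(Uniform asymptotic exactness.)*

PROOF. The spectral representation gives $1-r(h)\le\|h\|^2/2$ and $\|\nabla r(h)\|\le\|h\|$. So (2) holds, and the upper bound is Theorem 2.

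For the lower bound we may take $A=\{s_1,\dots,s_N\}$, since $p$ and $B$ are limits along finite subsets. No constant below depends on $A$, and $u$ is large. Define

$$I(u)=\int e^{-u^2\rho_A(y)^2/2}\,dy=\int_0^\infty\lambda(A^{t/u})\,te^{-t^2/2}\,dt.$$

Each Voronoi cell of $A$ is star-shaped about its site. This gives the inequality of Kneser (1951):

$$\lambda(A^{tr})\le t^d\lambda(A^r),\qquad t\ge1.\tag{27}$$

*An upper bound for $B$.* Put $\bar u^2=H_{d+1}(u)/H_{d-1}(u)$. Then $\bar u<u$ and $\bar u^2=u^2-O(1)$. For $0<v\le1$,

$$\partial_v\log f(u,v)=\frac1{2v}\,\frac{H_{d+1}(u/\sqrt v)}{H_{d-1}(u/\sqrt v)}\ge\frac{\bar u^2}2.$$

Hence $f(u,1-\rho^2)\le h_{d-1}(u)e^{-\bar u^2\rho^2/2}$. By (27), $I(\bar u)\le(u/\bar u)^dI(u)$. With Theorem 2(c) and (d),

$$B(u,A)\le(1+C/u^2)\,\Psi(u)\,(u^2/2\pi)^\nu I(u).\tag{28}$$

*A lower bound for $p$.* Let $L$ be the diameter of $S$. The function $r$ is even and $C^4$. So there are $\delta\in(0,1/2]$ and $C_0$ such that, for $\|h\|\le L$,

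$$1-r(h)\ge\max\big\{\delta\|h\|^2,\ \tfrac12\|h\|^2-C_0\|h\|^4\big\},\qquad\|\nabla r(h)+h\|\le C_0\|h\|^3.$$

Let $\xi=\nabla X(0)$ and $W(h)=X(h)-r(h)X(0)+\langle\nabla r(h),\xi\rangle$. Then $W$ is independent of $\xi$, and both $W$ and $\nabla W$ vanish at $0$. So

$$\eta=\sup_{0<\|h\|\le L}\frac{2|W(h)|}{\|h\|^2}$$

is almost surely finite. As a Gaussian supremum, it has a finite mean. By stationarity, (26) becomes

$$\kappa(u)=\sum_i\mathbb P\big(-\langle\nabla r(h),\xi\rangle+W(h)\le u(1-r(h))\ \text{ for all }h\in A-s_i\big).$$

Put $u'=u-3C_0-\eta$. We claim that the $i$-th event occurs if

$$\eta\le\delta u,\qquad\|\xi\|\le\tfrac12\delta\sqrt u,\qquad\langle\xi,h\rangle\le\tfrac12u'\|h\|^2\ \text{ for all }h\in A-s_i.\tag{29}$$

For $\|h\|>u^{-1/2}$, the left side in the event is at most $\|h\|\|\xi\|+\eta\|h\|^2/2\le\delta u\|h\|^2$. For $\|h\|\le u^{-1/2}$, it is at most $(u/2-C_0)\|h\|^2$. In both cases this is at most $u(1-r(h))$, which proves the claim.

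When $\eta\le\delta u$ we have $0<u'\le u$. The last condition in (29) then says that $y=s_i+\xi/u'$ lies in the Voronoi cell of $s_i$. Condition on $\eta$, change variables to $y$, and sum over $i$. This gives

$$\kappa(u)\ge\mathbb E\big[(u'/u)^d\,;\,\eta\le\delta u\big]\ \Big(\frac{u^2}{2\pi}\Big)^{\nu}\int_{u\rho_A\le\delta\sqrt u/2}e^{-u^2\rho_A(y)^2/2}\,dy.$$

The expectation is at least $1-C/u$. By (27), the omitted part of $I(u)$ is at most

$$\lambda(A^{1/u})\int_{\delta\sqrt u/2}^\infty t^{d+1}e^{-t^2/2}\,dt,$$

while $I(u)\ge e^{-1/2}\lambda(A^{1/u})$. Thus $\kappa(u)\ge(1-C/u)(u^2/2\pi)^\nu I(u)$. Finally, $p(u,A)\ge\Psi(u)\kappa(u)$ because $\kappa$ is nondecreasing. Compare with (28). □

**Theorem 4** *(Coverage of the confidence superset.)*

PROOF. We may assume that $S_0$ is nonempty. By continuity, $B(u_\alpha(A),A)=\alpha$ for every nonempty $A$. So by Theorem 2, the event $\{X(S_0)\le u_\alpha(S_0)\}$ has probability at least $1-\alpha$.

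On this event, suppose that $S_0\subset U_j$. Then for $s\in S_0$,

$$Y(s)=X(s)\le u_\alpha(S_0)\le u_\alpha(U_j),$$

so $S_0\subset U_{j+1}$. By induction $S_0\subset U$, and (18) follows.

The last assertion follows from Theorem 3 and Lemma 5, since $u_\alpha(A)\ge\Psi^{-1}(\alpha)\to\infty$. □

## 8. DISCUSSION

For Gaussian noise with unit variance and a known mean-square Lipschitz constant, we have given a tail bound that is valid and monotone on all bounded sets. It replaces the approximation in the construction of PGVW by an inequality. Three questions remain.

First, we have not removed the factor $\theta_d$. Theorem 1 shows that $F$ exceeds $p$ after averaging over levels with the weight $\omega$. We do not prove that $p(u,A)\le F(u,A)$ at a single high level for all sets. The averaging is what makes the adjoint solution in Lemma 3 nonnegative.

Second, the comparison is with a flat metric. When the roughness varies over the domain, the bound remains valid but need not be asymptotically exact. Searches over location and bandwidth lead to a hyperbolic metric. A version of Theorem 1 for that geometry would allow the bandwidth of a scan statistic to be chosen from the data without this loss.

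Third, the proof uses Gaussian noise with known variance. It extends to chi-square fields, as shown in Section 6. It does not cover $t$ fields in which the variance is estimated separately at each location.

## REFERENCES

- Adler, R.J. and Taylor, J.E. (2007). *Random Fields and Geometry*, Springer.
- Azaïs, J.-M. and Pham, V.-H. (2014). The record method for two and three dimensional parameters random fields. *ALEA*, **11**. arXiv:1302.1017.
- Azaïs, J.-M. and Pham, V.-H. (2016). Asymptotic formula for the tail of the maximum of smooth stationary Gaussian fields on non locally convex sets. *Stochastic Processes and their Applications*, **126**. arXiv:1306.3397.
- Azaïs, J.-M. and Wschebor, M. (2008). A general expression for the distribution of the maximum of a Gaussian field and the approximation of the tail. *Stochastic Processes and their Applications*, **118**. arXiv:math/0607041.
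- Azaïs, J.-M. and Wschebor, M. (2013). The tail of the maximum of smooth Gaussian fields on fractal sets. *Journal of Theoretical Probability*, **26**. arXiv:1109.3895.
- Bezdek, K. and Connelly, R. (2002). Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *Journal für die reine und angewandte Mathematik*, **553**, 221–236.
- Davies, R.B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika*, **64**, 247–254.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Volume II, second edition, Wiley.
- Hunter, D. (1976). An upper bound for the probability of a union. *Journal of Applied Probability*, **13**, 597–603.
- Kneser, M. (1951). Über den Rand von Parallelkörpern. *Mathematische Nachrichten*, **5**, 241–251.
- Mercadier, C. (2006). Numerical bounds for the distributions of the maxima of some one- and two-parameter Gaussian processes. *Advances in Applied Probability*, **38**, 149–170.
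- Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- Naiman, D.Q. (1986). Conservative confidence bands in curvilinear regression. *The Annals of Statistics*, **14**, 896–906.
- Perone Pacifico, M., Genovese, C., Verdinelli, I. and Wasserman, L. (2003). False discovery rates for random fields. Manuscript. Published in revised form as: False discovery control for random fields, *Journal of the American Statistical Association*, **99** (2004), 1002–1014.
- Piterbarg, V.I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*, American Mathematical Society.
- Rice, S.O. (1945). Mathematical analysis of random noise. *Bell System Technical Journal*, **24**, 46–156.
- Romano, J.P. and Wolf, M. (2005). Exact and approximate stepdown methods for multiple hypothesis testing. *Journal of the American Statistical Association*, **100**, 94–108.
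- Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, **41**, 463–501.
- Taylor, J., Takemura, A. and Adler, R.J. (2005). Validity of the expected Euler characteristic heuristic. *The Annals of Probability*, **33**, 1362–1396.
- Taylor, J.E., Worsley, K.J. and Gosselin, F. (2007). Maxima of discretely sampled random fields, with an application to 'bubbles'. *Biometrika*, **94**, 1–18.
- Vitale, R.A. (1996). The Wills functional and Gaussian processes. *The Annals of Probability*, **24**, 2172–2178.
- Ylvisaker, D. (1968). A note on the absence of tangencies in Gaussian sample paths. *The Annals of Mathematical Statistics*, **39**, 261–262.
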